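\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\intO}{\mathrm{int}(\Omega)}

\begin{document}

\title{Linear Convergence of Bregman Gradient Methods for Vector Optimization Problems without a Common Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bregman gradient methods for vector optimization problems (VOPs) are known to converge linearly when all objectives are smooth and strongly convex relative to one kernel. In this paper, each of the $m$ objectives has its own Legendre kernel, with relative condition number at most $1/\mu$, and no relation between the kernels is assumed. We give a method that reaches relative accuracy $\epsilon$ with $\mathcal{O}(\mu^{-1}\sqrt m\ln\frac1\epsilon)$ Jacobian evaluations. The factor $\sqrt m$ is not needed for a common kernel or for quadratic kernels, but we prove that it is essentially unavoidable in general. For $\mu\le\frac12$ and $e^{-\sqrt m}\le\epsilon\le(\mu/m)^{10}$, every deterministic method needs at least a constant times $\mu^{-1}\sqrt{m/\ln m}\,\ln\frac1\epsilon$ evaluations, even if it knows the kernels completely.

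\medskip\noindent\textbf{Keywords} Vector optimization $\cdot$ Bregman distance $\cdot$ Relative strong convexity $\cdot$ Linear convergence $\cdot$ Oracle complexity

\noindent\textbf{Mathematics Subject Classification} 90C29 $\cdot$ 90C25 $\cdot$ 90C60 $\cdot$ 65K05
\end{abstract}

\section{Introduction}
Let $\R^m$ be ordered by $y\preceq y'\Leftrightarrow y'-y\in\R^m_+$. We study the problem
\begin{equation*}
\min_{x\in\Omega}F(x)=(F_1(x),\dots,F_m(x)),\tag{VOP}
\end{equation*}
where the objectives are convex and $\Omega\subset\R^n$ is a closed convex set with interior points. An order given by a polyhedral cone with $m$ facets reduces to this one by composing $F$ with the facet normals. Descent methods for (VOP), which go back to \cite{FS,GS}, start from a point $x^0$ and look for a weakly efficient solution that is no worse than $x^0$ in any objective. Their rates under Lipschitz gradient continuity were obtained in \cite{FVV,TFY}.

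For a single objective, Lipschitz gradient continuity and strong convexity can be replaced by smoothness and strong convexity relative to a kernel $\omega$ \cite{BBT,LFN}. Chen, Tang and Yang \cite{CTY} carried these notions over to VOPs and proved linear convergence of an interior Bregman gradient method. Their definitions use the same kernel for every objective. This is restrictive, because it forces the Bregman distances of any two objectives to be comparable. For instance, $\frac12\|x-a\|^2$ and $\frac14\|x-b\|^4$ each have condition number one relative to a simple kernel, but no kernel serves both. For the orthant, the contraction factor in \cite[Theorem 4]{CTY} also contains a constant $\delta=m^{-1/2}$. It comes from normalizing the multipliers in the Euclidean norm, and the same proof with the unit simplex gives $\delta=1$.

Several works allow the objectives to differ in curvature. Objective-wise Euclidean constants are used in \cite{BCP,DN,CTY2}, and the linear rates of \cite{DN,CTY2} depend only on the worst individual condition number. General surrogates with Euclidean error bounds are treated in \cite{CLTY}, and vector-valued Bregman functions appear in the proximal point algorithm of \cite{CHY}. Lower bounds under relative smoothness are known for one convex objective \cite{DTAB,AO}. To our knowledge, neither a linear rate nor a lower bound growing with $m$ is known for unrelated Legendre kernels.

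This leaves a natural question. If every objective is well conditioned in its own Bregman geometry, is the vector problem well conditioned? We show that linear convergence survives, and that its worst-case price is a factor of about $\sqrt m$. In detail:
\begin{itemize}
\item We propose a weighted Bregman gradient method whose error decays like $\exp(-\mu k/(3\sqrt m))$ for arbitrary supercoercive Legendre kernels (Theorem \ref{upper}). It needs neither a positive symmetry coefficient nor a scaling condition such as \cite[Assumption 1]{CTY}.
\item We prove that, for $k$ up to order $m/\mu$, no deterministic method improves this exponent by more than a factor of order $\sqrt{\ln m}$ (Theorem \ref{lower}). The kernels are known to the method, which may compute with them freely.
\item Hence the joint dependence of the complexity on $m$, $\mu$ and $\epsilon$ is determined up to $\sqrt{\ln m}$ in the range stated in the abstract (Corollary \ref{cor}). In particular, the complexity grows polynomially in $m$ even when every objective has condition number $2$ and each query returns the whole Jacobian.
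\end{itemize}

Several ideas are borrowed. The Lyapunov function of Sect.~4 is modelled on potential reduction in linear programming \cite{Ye}. Its trade-off between large violations and long averaging steps is related to width reduction \cite{CKMST}. The lower bound is a resisting oracle argument \cite{NY} for a problem of pointer-chasing type \cite{NW}. Masking a function by a cutoff and restoring convexity with a penalty is also a known device; see, e.g., \cite{SF}.

Sect.~2 fixes the notation and the assumptions, and Sect.~3 introduces the merit functions. The method is analyzed in Sect.~4, and the lower bound is proved in Sect.~5. The last section lists what remains open.

\section{Preliminaries}
\subsection{Notations}
\begin{itemize}
\item $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$.
\item $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ the $\ell_1$-norm, and $|y|=\sum_jy_j$ for $y\succeq0$.
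\item $D_i(y,x)=\omega_i(y)-\omega_i(x)-\langle\nabla\omega_i(x),y-x\rangle$, and $D_w=\sum_iw_iD_i$ for $w\in\R^m_+$.
\item For a word $a$, $\ell(a)$ is its length, $a_t$ its prefix of length $t$, and $a^-=a_{\ell(a)-1}$ its parent.
\end{itemize}

\subsection{Relative smoothness and relative strong convexity}
The following assumption is in force in Sects.~3 and 4.

\begin{assumption}\label{A}
Let $\mu\in(0,1]$. For each $i\in[m]$:
\begin{itemize}
\item[(i)] $\omega_i$ is a supercoercive Legendre function \cite[Sect.~26]{Roc} with $\mathrm{cl}(\mathrm{dom}\,\omega_i)=\Omega$;
\item[(ii)] $F_i$ is closed and convex, differentiable on $\intO$, and equal to $+\infty$ outside $\Omega$;
\item[(iii)] $\omega_i-F_i$ and $F_i-\mu\omega_i$ are convex on $\intO$.
\end{itemize}
\end{assumption}

The smoothness constants are absorbed in the kernels. Put $\D=\bigcap_i\mathrm{dom}\,\omega_i$. For $x\in\intO$ and $y\in\D$, taking limits along segments if $y$ is a boundary point, we have
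\begin{equation}\label{rel}
\mu D_i(y,x)\le F_i(y)-F_i(x)-\langle\nabla F_i(x),y-x\rangle\le D_i(y,x).
\end{equation}
If $w$ is positive, then $\sum_iw_i\omega_i$ is again supercoercive and Legendre. So if $P-\sum_iw_i\omega_i$ is affine, then $P$ has a unique minimizer $x^+$, which lies in $\intO$, and
\begin{equation}\label{three}
P(y)=P(x^+)+D_w(y,x^+),\quad\forall y\in\D.
\end{equation}

\subsection{Perspective functions}
For a function $g$ on $\R^J_+$, write $\hat g(y,r)=rg(y/r)$ for $r>0$, and $\hat g(y,0)=\lim_{r\downarrow0}\hat g(y,r)$.

\begin{lem}\label{persp}
Let $g$ be continuous and convex on $\R^J_+$, with $g(0)=0$ and at most linear growth. Then $\hat g$ is finite, continuous, convex, positively homogeneous, and nonincreasing in $r$. Hence $\hat g(y(x),r(x))$ is convex in $x$ if $y(\cdot)\succeq0$ is linear and $r(\cdot)\ge0$ is concave.
\end{lem}
\begin{proof}
Monotonicity follows from convexity and $g(0)=0$, and finiteness from the growth bound. The function $\hat g$ is closed, convex and positively homogeneous by \cite[Corollary 8.5.2]{Roc}. It is therefore continuous on its polyhedral domain by \cite[Theorem 10.2]{Roc}.
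\end{proof}

\section{Merit Functions for VOPs}
Fix $x^0\in\intO$. For $x\in\D$, define
\begin{gather*}
u_0(x)=\sup_{y\in\D}\min_{i\in[m]}\{F_i(x)-F_i(y)\},\qquad \Phi(x)=\max_{i\in[m]}\{F_i(x)-F_i(x^0)\},\\
\E(x)=u_0(x)+\Phi(x)_+.
\end{gather*}

\subsection{Properties of merit functions}
The function $u_0$ is the merit function of \cite{TFY,CTY}. It is nonnegative and vanishes exactly at the weakly efficient solutions. By itself it cannot measure the difficulty of (VOP), since minimizing $F_1$ alone drives it to zero. The error $\E$ vanishes exactly at the weakly efficient solutions with $F(x)\preceq F(x^0)$, which are the points that descent methods seek.

\begin{lem}\label{merit}
The function $\Phi$ attains its minimum $\Phi^*=-u_0(x^0)$ at some $x^*\in\D$, and $\E(x)\le2(\Phi(x)-\Phi^*)$ for all $x\in\D$.
\end{lem}
\begin{proof}
By \eqref{rel}, the closed function $\Phi$ is coercive, so it attains its minimum. The value is $-u_0(x^0)\le0$ by definition, and thus $\Phi(x)_+\le\Phi(x)-\Phi^*$. For any $y$, using an index that attains $\Phi(y)$ gives $\min_i\{F_i(x)-F_i(y)\}\le\Phi(x)-\Phi(y)$. Hence $u_0(x)\le\Phi(x)-\Phi^*$.
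\end{proof}

\begin{defi}
The data $(\Omega,\omega_1,\dots,\omega_m,F,x^0)$ form a \emph{$(\mu,R)$-instance} if Assumption \ref{A} holds, $u_0(x^0)\le R$, and $D_i(x^*,x^0)\le R$ for all $i\in[m]$.
\end{defi}

\subsection{Vector Bregman-PL inequality}
The direct analogue of the subproblem in \cite{CTY} is
\[
v(x)=\max_{y\in\D}\min_{i\in[m]}\{\langle\nabla F_i(x),x-y\rangle-D_i(y,x)\}.
\]
For nearly symmetric distances, the Euclidean argument of \cite{DN} shows that $m$ plays no role.

\begin{prop}\label{sym}
Suppose that $D_i(x,y)\ge\alpha D_i(y,x)$ on $\intO$ for all $i$ and some $\alpha>0$. Let $x\in\intO$ and let $x^+$ attain $v(x)$. Then $v(x)\ge\mu^{1/\alpha}u_0(x)$, $F(x^+)\preceq F(x)$, and $u_0(x^+)\le(1-\mu^{1/\alpha})u_0(x)$.
\end{prop}
\begin{proof}
For $y\in\D$, put $y_\theta=x+\theta(y-x)$ and $\chi(\theta)=D_i(y_\theta,x)$. Then $\theta\chi'(\theta)=\chi(\theta)+D_i(x,y_\theta)\ge(1+\alpha)\chi(\theta)$, so $\chi(\theta)\le\theta^{1+\alpha}\chi(1)$. For $\theta=\mu^{1/\alpha}$, \eqref{rel} gives
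\[
\langle\nabla F_i(x),x-y_\theta\rangle-D_i(y_\theta,x)\ge\theta\,(F_i(x)-F_i(y)),
\]
which proves the first claim. The others follow because $F_i(x^+)\le F_i(x)-v(x)$ for all $i$.
\end{proof}

This covers arbitrary quadratic kernels, for which $\alpha=1$. From now on no symmetry is assumed.

\section{Weighted Bregman Gradient Method for VOPs}
The method keeps a query point $x^k$, an output point $z^k$, a level $T_k$, and a weight $w_i^k$ for each kernel. Objective $i$ is kept at least $R/w_i^k$ below the level. Write $f_i=F_i-F_i(x^0)$ and
\[
l_i^k(y)=f_i(x^k)+\langle\nabla F_i(x^k),y-x^k\rangle,\qquad U_i^k(y)=l_i^k(y)+D_i(y,x^k)\ge f_i(y).
\]

\begin{alg}\label{alg}
Set $z^0=x^0$, $w^0=(1,\dots,1)$ and $T_0=R$. For $k=0,1,\dots$:
\begin{enumerate}
\item Evaluate $F(x^k)$ and $JF(x^k)$, and put $t_i^k=T_k-R/w_i^k-Rm/|w^k|$.
\item Find a saddle point $(y^k,\lambda^k)$ of
\begin{equation}\label{sub}
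\min_{y\in\D}\ \max_{0\preceq\lambda\preceq w^k}\ \sum_{i}\lambda_i\big(U_i^k(y)-t_i^k\big),
\end{equation}
and denote its value by $R\rho_k$.
\item Put $w^{k+1}=w^k+\mu\lambda^k$ and $x^{k+1}=\arg\min_x\{\sum_i\lambda_i^kl_i^k(x)+D_{w^{k+1}}(x,x^k)\}$.
\item Put $\theta_k=\min\{1,\mu/(2\rho_k)\}$, with $\theta_k=1$ if $\rho_k=0$, and
\[
z^{k+1}=(1-\theta_k)z^k+\theta_ky^k,\qquad T_{k+1}=T_k-\theta_kRm/|w^k|.
\]
\end{enumerate}
\end{alg}

The inner maximum in \eqref{sub} equals $\sum_iw_i^k(U_i^k(y)-t_i^k)_+$, which is closed, convex and coercive. A saddle point therefore exists by Sion's theorem \cite{Sion}, and $\rho_k\ge0$. Steps 2 and 3 are convex problems that need no further evaluation of $F$.

\begin{lem}\label{primal}
For all $k\ge0$ and $i\in[m]$, we have $f_i(z^k)\le T_k-R/w_i^k$.
\end{lem}
\begin{proof}
Both sides vanish for $k=0$. Assume the claim for $k$, and let $e_i=(U_i^k(y^k)-t_i^k)_+$. Since $f_i(y^k)\le t_i^k+e_i$, convexity gives
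\[
f_i(z^{k+1})\le T_{k+1}-R/w_i^k+\theta_ke_i.
\]
If $e_i=0$, the claim follows from $w_i^{k+1}\ge w_i^k$. If $e_i>0$, then $\lambda_i^k=w_i^k$, so $w_i^{k+1}=(1+\mu)w_i^k$. As $w_i^ke_i\le R\rho_k$, we obtain
\[
\theta_ke_i\le\frac{\mu R}{2w_i^k}\le\frac R{w_i^k}-\frac R{w_i^{k+1}}.\qedhere
\]
\end{proof}

\subsection{Linear convergence}
Define $V_k=D_{w^k}(x^*,x^k)$ and $E_k=\mu V_k+|w^k|(T_k-\Phi^*)$. A large value of $\rho_k$ decreases $V_k$, while a small one allows a long step $\theta_k$. The next lemma balances the two effects.

\begin{lem}\label{dual}
For all $k\ge0$,
\[
\frac{E_{k+1}-E_k}R\le\frac32\sum_i\ln\frac{w_i^{k+1}}{w_i^k}+\frac{3m}2\ln\frac{|w^{k+1}|}{|w^k|}-\mu\sqrt m.
\]
\end{lem}
\begin{proof}
Let $P$ be the function minimized in Step 3. By the definition of $w^{k+1}$ and \eqref{rel},
\[
P(x^*)=\sum_i\lambda_i^k\big(l_i^k(x^*)+\mu D_i(x^*,x^k)\big)+V_k\le|\lambda^k|\Phi^*+V_k.
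\]
By $\lambda^k\preceq w^{k+1}$ and the saddle point property,
\[
P(x^{k+1})\ge\sum_i\lambda_i^kU_i^k(x^{k+1})\ge\sum_i\lambda_i^kt_i^k+R\rho_k.
\]
Equality \eqref{three} reads $P(x^*)=P(x^{k+1})+V_{k+1}$. Substituting $t_i^k$, we get
\[
V_{k+1}-V_k+|\lambda^k|(T_k-\Phi^*)\le R\Big(\sum_i\frac{\lambda_i^k}{w_i^k}+\frac{m|\lambda^k|}{|w^k|}-\rho_k\Big).
\]
Multiply by $\mu$, and use $\mu|\lambda^k|=|w^{k+1}|-|w^k|$ and $|w^{k+1}|(T_k-T_{k+1})\ge Rm\theta_k$. This yields
\[
\frac{E_{k+1}-E_k}R\le\sum_i\frac{\mu\lambda_i^k}{w_i^k}+m\frac{\mu|\lambda^k|}{|w^k|}-(\mu\rho_k+m\theta_k).
\]
The first two terms are bounded by using $a\le\frac32\ln(1+a)$ on $[0,1]$. If $\theta_k=1$, then $\mu\rho_k+m\theta_k\ge m\ge\mu\sqrt m$. Otherwise $\mu\rho_k+m\theta_k=\mu(\rho_k+m/(2\rho_k))\ge\mu\sqrt m$.
\end{proof}

\begin{theo}\label{upper}
On every $(\mu,R)$-instance, Algorithm \ref{alg} satisfies, for all $k\ge0$,
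\[
\frac12\E(z^k)\le\Phi(z^k)-\Phi^*\le3R\exp\Big(-\frac{\mu k}{3\sqrt m}\Big).
\]
\end{theo}
\begin{proof}
Let $s=|w^k|/m$ and $b=\mu k/\sqrt m$. We have $E_0\le3mR$, and $\sum_i\ln w_i^k\le m\ln s$ by concavity. Summing Lemma \ref{dual} gives
\[
ms\,(T_k-\Phi^*)\le E_k\le mR\,(3+3\ln s-b).
\]
The maximum of $(3+3\ln s-b)/s$ over $s>0$ is $3e^{-b/3}$. Finally $\Phi(z^k)\le T_k$ by Lemma \ref{primal}, and the first inequality is Lemma \ref{merit}.
\end{proof}

\begin{rem}
Any overestimate of $R$ may be used, and it enters the iteration count only through a logarithm. We have $F(z^k)\preceq F(x^0)$ as soon as the last bound in Theorem \ref{upper} falls below $u_0(x^0)$.
\end{rem}

\section{Lower Complexity Bound}
A \emph{$k$-query method} is a deterministic procedure that knows $\Omega$, the kernels, $x^0$, $\mu$ and $R$. It evaluates $(F,JF)$ at $k$ adaptively chosen points of $\intO$ and returns a point $\bar x\in\Omega$. No other restriction is imposed.

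\begin{theo}\label{lower}
There are absolute constants $c,C,m_0>0$ with the following property. Let $m\ge m_0$, $\mu\in(0,\frac12]$, $R>0$ and $k\le cm/\mu$. Then there are a simplex $\Omega$, kernels $\omega_1,\dots,\omega_m$ and a point $x^0$ such that, for every $k$-query method, some $F$ completes these data to a $(\mu,R)$-instance on which
\[
\E(\bar x)\ge\frac{c\mu R}{m^4}\exp\Big(-C\mu k\sqrt{\frac{\ln m}m}\Big).
\]
\end{theo}

The variable will be a mass distribution on the leaves of a tree. Some nodes carry a hidden pointer, which demands that their mass be moved to a specified descendant. A node reveals something only when its mass exceeds a threshold, and it reveals its pointer only after this has happened about $1/\mu$ times. Strong convexity forces each threshold to create slack in an objective. The thresholds must therefore be small enough that slack does not replace the pointers, and large enough that a query exceeds few of them along a suitably chosen path.

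\subsection{The functions attached to a node}
Fix a convex $C^\infty$ function $\psi$ on $\R_+$ with $\psi(a)=0$ for $a\le1$ and $\psi(a)=a-\frac32$ for $a\ge2$. Then
\begin{equation}\label{psi}
(a-\tfrac32r)_+\le\hat\psi(a,r)\le a,\qquad0\le\partial_a\hat\psi\le1,\qquad-\tfrac32\le\partial_r\hat\psi\le0,
\end{equation}
and $\hat\psi(a,r)=0$ for $a\le r$. For $y\in\R^J_+$, let $\sigma(y)=|y|-\|y\|^2/|y|$, with $\sigma(0)=0$. This function is continuous, concave and positively homogeneous, and
\begin{equation}\label{sig}
|y|-\max_{j'}y_{j'}\le\sigma(y)\le\min\{|y|,\,2(|y|-y_j)\},\quad\forall j\in J.
\end{equation}
Define
\[
K(y)=\tfrac12\big(e^{-\sigma(y)}+e^{-|y|}\big)-1,\qquad h_j(y)=\psi'(|y|)(|y|-y_j)\quad(j\in J),\qquad h_*=0.
\]
The symbol $*$ means ``no pointer''. Note that $K$ is convex and $-\min\{1,|y|\}\le K(y)\le0$.

In the next two proofs, dots denote derivatives along a line through a positive vector $y$. We write $s=|y|$ and $\nu=\dot y-(\dot s/s)y$.

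\begin{lem}\label{cut}
There is $c_0\in(0,1]$, independent of $J$, such that $K\pm c_0h_j$ is convex for all $j$.
\end{lem}
\begin{proof}
For $j\in J$ we have $\ddot h_j=\psi'''(s)\dot s^2(s-y_j)+2\psi''(s)\dot s(\dot s-\dot y_j)$, which vanishes unless $1\le s\le2$. In that range, $|\dot y_j|\le\|\nu\|+|\dot s|$ shows that $|\ddot h_j|$ is at most an absolute constant times $\|\nu\|^2+\dot s^2$. Since $-\ddot\sigma=2\|\nu\|^2/s$, we also have $\ddot K\ge\frac12e^{-2}(\|\nu\|^2+\dot s^2)$ there.
\end{proof}

\begin{prop}\label{node}
There are absolute constants $c_1,c_2\in(0,1]$ with the following property. Let $\mu\in(0,\frac12]$, $N=\lfloor c_2/\mu\rfloor$, and let $J$ be a nonempty finite set. There are functions $\Gamma$ and $g_{\pi,j}$, for $\pi\in[30]^N$ and $j\in J\cup\{*\}$, on $\R_+^{[30]^N\times J}$, which are continuous, vanish at $0$, are smooth at positive vectors, and satisfy:
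\begin{itemize}
\item[(i)] $g_{\pi,j}-\mu\Gamma$ and $\Gamma-g_{\pi,j}$ are convex, and $-(|y|+1)/\mu\le\Gamma(y)\le0$;
\item[(ii)] $-5\le g_{\pi,j}(y)\le2|y|$, and $g_{\pi,j}(y)\ge c_1(|y|-y_{\pi,j})-5$ if $j\ne*$;
\item[(iii)] $g_{\pi,j}(y)\le0$ if $y$ is supported on one coordinate $(\pi,j')$ and $j\in\{j',*\}$;
\item[(iv)] on $\{|y|\le1\}$, $g_{\pi,j}$ does not depend on $(\pi,j)$;
\item[(v)] if $N$ positive vectors are presented one at a time, the $t$-th letter of $\pi$ can be chosen on seeing the $t$-th vector so that, for the resulting $\pi$ and every $j$, the value and gradient of $g_{\pi,j}$ at that vector can be computed from $\pi_t$ alone.
\end{itemize}
\end{prop}
\begin{proof}
If $N=0$, take $g_{\pi,j}=K+\frac{c_0}3h_j$ and $\Gamma=\frac43K$. All claims follow from Lemma \ref{cut} and $h_j(y)\ge|y|-y_j-2$, for any $c_1\le c_0/3$. Now let $N\ge1$.

\emph{Step 1: a chain that hides $\pi$.} For a word $a$ over $[30]$ with $\ell(a)\le N$, let $y[a]$ be the total mass of the coordinates whose word begins with $a$. Define the linear functions
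\[
\zeta_a=y[a^-]-y[a],\qquad\beta_\emptyset=0,\qquad\beta_a=\tfrac19(\beta_{a^-}+\zeta_a),
\]
and put
\[
\phi_\pi=\sum_{t=1}^N\hat\psi(\zeta_{\pi_t},\beta_{\pi_{t-1}}),\qquad\Theta=\sum_{1\le\ell(a)\le N}\big(\hat\psi(\zeta_a,\beta_{a^-})-\zeta_a\big).
\]
Both $\phi_\pi$ and $\Theta-\phi_\pi$ are convex. Let $o=|y|-y[\pi]$. Then $\sum_t\zeta_{\pi_t}=o$ and $\sum_t\beta_{\pi_t}\le o/8$. By \eqref{psi}, $\frac34o\le\phi_\pi\le o$, and every partial derivative of $\phi_\pi$ lies in $[-\frac3{16},1]$.

Each term of $\Theta$ lies between $-\min\{\zeta_a,\frac32\beta_{a^-}\}$ and $0$. Among the words of a given length, the $30$ whose parent is a prefix of $\pi$ have $\frac32\beta_{a^-}\le o$. The others have $\sum\zeta_a\le30o$. Hence $-60No\le\Theta\le0$.

\emph{Step 2: switching the chain off at small mass.} The function $\varphi_\pi=\hat\psi(\phi_\pi+s,2)-s$ is convex. It equals $-s$ for $s\le1$, and $\phi_\pi-3\le\varphi_\pi\le\phi_\pi$. It depends only on the marginal of $y$ on $[30]^N$, which we also denote by $y$ in this step. We have
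\[
\ddot\varphi_\pi\le\ddot\phi_\pi+2\,\psi''\big(\tfrac12(\phi_\pi+s)\big)\,\|\dot y\|_1^2,
\]
and the last term vanishes for $s>4$.

The entropy $\mathrm{Ent}(y)=-\sum_ay_a\ln(y_a/s)$ lies in $[0,4Ns]$. Its second derivative is $-\sum_a\nu_a^2/y_a\le-\|\nu\|_1^2/s$. Hence
\[
K_1=N\big(e^{-\mathrm{Ent}/N}-1\big)+e^{-s}-1\in[-N-1,0]
\]
is convex, and $\ddot K_1\ge\frac14e^{-16}(\|\nu\|_1^2+\dot s^2)$ for $s\le4$. Since $\|\dot y\|_1\le\|\nu\|_1+|\dot s|$, the function $\Theta+C_1K_1-\varphi_\pi$ is convex for an absolute constant $C_1$.

\emph{Step 3: the pointer.} Let $y^a=(y_{a,j})_{j\in J}$ and $K_2=\sum_{a\in[30]^N}\hat K(y^a,1+\beta_a)$. Bounding the term $a=\pi$ below by $-1-\beta_\pi$, and the others by $-|y^a|$, gives $-2o-1\le K_2\le0$. Put
\[
g^0=\varphi_\pi+\tfrac1{16}\big(K_2+c_0\hat h_j(y^\pi,1+\beta_\pi)\big),\qquad\Gamma^0=\Theta+C_1K_1+\tfrac18K_2.
\]
By Step 2 and Lemma \ref{cut}, $g^0$ and $\Gamma^0-g^0$ are convex. The function $\Gamma^0$ does not depend on $(\pi,j)$, and $-C_2N(o+1)\le\Gamma^0\le0$ for an absolute constant $C_2\ge1$. We set
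\[
c_1=\frac{c_0}{16},\qquad c_2=\frac1{8C_2},\qquad\Gamma=2\Gamma^0,\qquad g_{\pi,j}=g^0+2\mu\Gamma^0.
\]
Then $2\mu\Gamma^0\ge-\frac14(o+1)$, and (i) follows because $2-2\mu\ge1$.

For $j\ne*$, we have $\hat h_j(y^\pi,1+\beta_\pi)\ge|y^\pi|-y_{\pi,j}-2-2o$. Adding the lower bounds gives
\[
g_{\pi,j}\ge\tfrac14o+c_1(|y^\pi|-y_{\pi,j})-5.
\]
For $j=*$, the same holds without the middle term. Together with $\varphi_\pi\le s$ and $\hat h_j\le s$, this proves (ii). In the situation of (iii), $o=0$ and $\hat h_j=0$, so no term is positive. If $s\le1$, then $\varphi_\pi=-s$ and $\hat h_j=0$, which proves (iv).

\emph{Step 4: proof of (v).} For a positive vector $y$, let $\varrho_a(y)=\min\{1,y[a]/\beta_a\}$, with $\varrho_\emptyset=1$. Writing $\gamma=y[a]/y[a^-]$, we have
\[
\frac{y[a]}{\beta_a}=\frac{9\gamma\,y[a^-]}{\beta_{a^-}+(1-\gamma)y[a^-]}.
\]
If $\varrho_{a^-}<1$, this is at most $9\gamma\varrho_{a^-}$. Otherwise $\varrho_a\le\min\{1,9\gamma/(1-\gamma)\}\le10\gamma$. So the average of $\varrho_a$ over the $30$ children of $a^-$ is at most $\varrho_{a^-}/3$.

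Choose the $t$-th letter to minimize the sum $P_t$ of $\varrho_{\pi_t}$ over the first $t$ vectors. Then $P_0=0$ and $P_t\le(P_{t-1}+1)/3$, so $P_t<\frac12$. Thus the $l$-th vector satisfies $y[\pi_t]<\beta_{\pi_t}$ for all $t\ge l$. Near this vector, the terms $l+1,\dots,N$ of $\phi_\pi$ and the term $\hat h_j$ vanish. What remains depends only on $\pi_l$.
\end{proof}

\subsection{The hard instances}
Put
\[
q=3+\Big\lfloor\frac{8k}{N+1}\Big\rfloor\le3+\frac{8\mu k}{c_2},\qquad A=6\ln m,\qquad\tau=\sqrt{\frac{c_1m}{40A}}.
\]
We take $c$ small and $m_0$ large, so that $q\le m/2$, $A\ge6$, $\tau\ge1$ and $1+8A\le m$.

\emph{The tree.} The nodes are the words of length at most $q$ formed by \emph{distinct} letters of $[m-1]$. A node of depth $t<q$ has $d_t=m-1-t\ge m/2$ children, and there are $M_t=d_0\cdots d_{t-1}$ nodes of depth $t$. Nodes of depth $1,\dots,q-1$ are called \emph{inner}. The \emph{label} of an inner node $v$ is its last letter, and $J_v$ is the set of its proper descendants.

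\emph{The domain.} Let $Z$ be the set of tuples consisting of a leaf and, for each $t\in[q-1]$, a word $a^{(t)}\in[30]^N$ and an integer $b^{(t)}\in\{t+1,\dots,q\}$. Let
\[
\Omega=\{x\in\R^Z_+:|x|\le1\},
\]
and let $x[v]$ be the mass of the tuples whose leaf begins with $v$. For an inner node $v$ of depth $t$, define $y^v(x)\in\R_+^{[30]^N\times J_v}$ as follows. Its coordinate $(a,j)$ is the mass of the tuples whose leaf begins with $j$ and which have $a^{(t)}=a$ and $b^{(t)}=\ell(j)$. Thus $|y^v|=x[v]$ and $y^v_{a,j}\le x[j]$.

\emph{The thresholds.} For a node $v$ that is not a leaf, let $\sigma_v(x)$ be the value of $\sigma$ at the vector of masses of its children. Put
\[
B_v=M_{\ell(v)}\sigma_v,\qquad S_v=\frac1m\sum_{t=0}^{\ell(v)}B_{v_t},\qquad\text{and, for inner }v,\qquad r_v=\frac{A\,(B_{v^-}+S_{v^-})}{M_{\ell(v)}}.
\]
The function $r_v$ is concave and positively homogeneous. On $\intO$ it is smooth and positive, and $y^v$ is positive. We call an inner node $v$ \emph{open} at $x$ if $x[v]>r_v(x)$.

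\emph{The objectives.} Each inner node $v$ receives a word $\pi(v)\in[30]^N$ and a target $j(v)\in J_v\cup\{*\}$. Apply Proposition \ref{node} with $J=J_v$. For $i\in[m-1]$, define
\[
G_i(x)=\sum_{v\text{ with label }i}e^{-\ell(v)/\tau}\,\hat g_{\pi(v),j(v)}(y^v,r_v),\qquad
\Gamma_i(x)=\sum_{v\text{ with label }i}e^{-\ell(v)/\tau}\,\hat\Gamma(y^v,r_v).
\]
Let $G_m(x)=|x|-x[(1)]$ and $\Gamma_m=0$, where $(1)$ is the word consisting of the letter $1$. By Lemma \ref{persp}, $G_i-\mu\Gamma_i$ and $\Gamma_i-G_i$ are convex. All these functions are continuous and positively homogeneous, and they are smooth on $\intO$. The functions $\Gamma_i$ do not depend on the words and targets.

The next two lemmas are the two required properties of the thresholds.

\begin{lem}\label{small}
Let $x\in\Omega$, and let $r(i,t)$ be the sum of $r_v(x)$ over the inner nodes of depth $t$ with label $i$. Then $r(i,t)\le\frac{8A}m|x|$. If $p$ is a node of depth $s$ with label $i$, then
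\[
r(i,t)\le\frac{8A}m\big(|x|-x[p_{\min\{t,s\}}]\big).
\]
\end{lem}
\begin{proof}
Let $w$ have depth $t'<t$. If $w$ contains the letter $i$, none of its proper descendants has label $i$. Otherwise, by symmetry, exactly $M_t/(M_{t'}d_{t'})$ of its descendants of depth $t$ do. Let $\Sigma_{t'}$ be the sum of $\sigma_w$ over the nodes of depth $t'$ that do not contain $i$. Then
\[
r(i,t)=\frac A{d_{t-1}}\Sigma_{t-1}+\frac1m\sum_{t'<t}\frac A{d_{t'}}\Sigma_{t'}\le\frac{4A}m\max_{t'<t}\Sigma_{t'}.
\]
We now use \eqref{sig}. Always $\Sigma_{t'}\le|x|$, which gives the first bound. If $t'<s$, then $\sigma_{p_{t'}}\le2(x[p_{t'}]-x[p_{t'+1}])$, and $\sigma_w\le x[w]$ for the other nodes. So $\Sigma_{t'}\le2(|x|-x[p_{t'+1}])$. If $t'\ge s$, no node in the sum begins with $p$, so $\Sigma_{t'}\le|x|-x[p]$.
\end{proof}

\begin{lem}\label{few}
Let $x\in\intO$ and $\Psi_v(x)=\frac2A\ln(1+B_v/S_v)$. Then $0\le\Psi_v\le1$. Let $I_v(x)=1$ if $v$ is open at $x$, and $I_v(x)=0$ otherwise. If $\ell(w)\le q-2$, the average of $\Psi_v+I_v$ over the children $v$ of $w$ is at most $\Psi_w+4/m$.
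\end{lem}
\begin{proof}
The first claim follows from $B_v\le mS_v$. Single out a child of largest mass and put $L_v=0$ for it. Put $L_v=M_{\ell(v)}x[v]$ for the other children. By \eqref{sig}, the average of $L_v$ is at most $B_w$. So the numbers
\[
a_v=\frac{S_w+L_v}{S_w+B_w}
\]
have average at most $1$.

For the other children, $B_v\le L_v$ and $S_v\ge S_w$, whence $\Psi_v\le\Psi_w+\frac2A\ln a_v$. If such a child is open, then $a_v>A\ge6$, and so $\ln a_v\le a_v-1-A/2$. Whether it is open or not,
\[
\Psi_v+I_v\le\Psi_w+\tfrac2A(a_v-1).
\]
For the child singled out, the right-hand side is at least $\Psi_w+\frac2A\ln a_v=0$. The inequality therefore holds for it after adding $2$ to the right-hand side. Averaging over at least $m/2$ children completes the proof.
\end{proof}

\subsection{The resisting oracle}
\begin{lem}\label{adv}
Consider a deterministic procedure that evaluates $(G,JG)$ at $k$ points of $\intO$ and returns $\bar x\in\Omega$. The words and targets can be chosen so that, for some node $p$ and some depths $1=s_1<\dots<s_{L+1}=\ell(p)$:
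\begin{itemize}
\item[(i)] $j(p_{s_l})=p_{s_{l+1}}$ for $l\in[L]$, and all other targets are $*$;
\item[(ii)] $\bar x[p]\le|\bar x|/2$.
\end{itemize}
\end{lem}
\begin{proof}
We make the choices during the run. The \emph{count} of a node is the number of queries so far, including the current one, at which it is open. We maintain a path from the root, which initially ends at $(1)$. Between queries, its last node is called the \emph{frontier}. Each query $x$ is processed as follows.
\begin{enumerate}
\item If the count of the frontier reaches $N+1$, extend the path one node at a time. Always move to the child that minimizes the sum of $\Psi_v+I_v$ over all queries so far. Stop at the first new node with count at most $N/2$. It becomes the target of the old frontier, and it is the new frontier.
\item Every other node whose count reaches $N+1$ receives the target $*$.
\item If $v$ is open at $x$ and its count is at most $N$, present $y^v(x)/r_v(x)$ to the rule of Proposition \ref{node}(v). This fixes the next letter of $\pi(v)$.
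\end{enumerate}
The contribution of every inner node to the answer is now determined. This follows from Proposition \ref{node}(iv) if the node is not open, and from (v) if it is open with count at most $N$. In the remaining case, its word and target are already fixed.

We check that the path never reaches depth $q-1$. Let $\Pi\ge0$ be the sum of $\Psi_v$ over all queries so far, where $v$ is the current last node. A query increases $\Pi$ by at most $1$. By Lemma \ref{few}, when a node is appended, its count plus the new value of $\Pi$ is at most the old value plus $4k/m$. So, up to depth $q-1$, the counts of the appended nodes at the times they are appended sum to at most $k+4kq/m\le3k$.

An appended node that does not become a frontier has count at least $(N+1)/2$. There are thus at most $6k/(N+1)$ such nodes. Each frontier lasts for at least $(N+1)/2$ queries before it is replaced, so there are at most $2k/(N+1)$ replacements. The depth is therefore at most $1+\lfloor8k/(N+1)\rfloor=q-2$.

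When $\bar x$ is returned, the frontier has count at most $N$ and has no target yet. Let its target $p$ be its child of smallest mass under $\bar x$. Give the target $*$ to all nodes that still have none. Complete all words by the rule of Proposition \ref{node}(v), presenting arbitrary positive vectors. The resulting $G$ agrees with all the answers given.
\end{proof}

\begin{lem}\label{gap}
Let $\varepsilon=\frac{c_1}{4q}e^{-2q/\tau}$. For the choice made in Lemma \ref{adv}:
\begin{itemize}
\item[(i)] $-|x|\le G_i(x)\le m|x|$ for all $x\in\Omega$ and $i\in[m]$;
\item[(ii)] there is $u\in\Omega$ with $|u|=1$ and $G(u)\preceq0$;
\item[(iii)] $\max_iG_i(\bar x)\ge2\varepsilon|\bar x|$.
\end{itemize}
\end{lem}
\begin{proof}
We use $\sum_{t\ge1}e^{-t/\tau}\le\tau$ and $40A\tau/m=c_1/\tau\le1$.

(i) This is clear for $i=m$. For $i<m$, Proposition \ref{node}(ii) and Lemma \ref{small} give $-\frac{40A\tau}m|x|\le G_i(x)\le2q|x|$.

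(ii) Let $u$ be the unit mass at the following tuple. Its leaf $w$ begins with $p$, its words are $a^{(t)}=\pi(w_t)$, and $b^{(t)}=\ell(j(w_t))$ whenever $j(w_t)\ne*$. Then $G_m(u)=0$. The prefixes of $w$ contribute nonpositive terms by Proposition \ref{node}(iii). All other nodes have $y^v(u)=0$ and contribute zero.

(iii) Let $G^*=\max_iG_i(\bar x)$, $O_t=|\bar x|-\bar x[p_t]$ and $s_0=0$. Put
\[
Y_l=\sum_{l'=0}^{l-1}e^{-s_{l'}/\tau}\big(O_{s_{l'+1}}-O_{s_{l'}}\big).
\]
Then $Y_1=G_m(\bar x)\le G^*$. Fix $l\in[L]$. Since $O_t$ is nondecreasing, $O_{\min\{t,s_l\}}$ is at most the sum of the increments $O_{s_{l'+1}}-O_{s_{l'}}$ with $l'<l$ and $s_{l'}<t$. Hence
\[
\sum_{t\ge1}e^{-t/\tau}O_{\min\{t,s_l\}}\le\tau Y_l.
\]
Let $i$ be the label of $p_{s_l}$. Apply the last bound of Proposition \ref{node}(ii) to this node, and the bound $-5$ to the other nodes with label $i$. With Lemma \ref{small}, we get
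\[
G^*\ge G_i(\bar x)\ge c_1(Y_{l+1}-Y_l)-5\sum_te^{-t/\tau}r(i,t)\ge c_1(Y_{l+1}-Y_l)-\frac{c_1}\tau Y_l.
\]
Thus $Y_{l+1}\le(1+1/\tau)Y_l+G^*/c_1$, and $Y_{L+1}\le qe^{q/\tau}G^*/c_1$. On the other hand, Lemma \ref{adv}(ii) gives $Y_{L+1}\ge e^{-q/\tau}O_{\ell(p)}\ge e^{-q/\tau}|\bar x|/2$. The two bounds prove (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $H(x)=\sum_{\xi\in Z}x_\xi\ln x_\xi+(1-|x|)\ln(1-|x|)$. Put $\gamma=\varepsilon^2/(16m)$ and $\eta=\gamma/\ln((\#Z+1)/\gamma)$, so that $-\gamma\le\eta H\le0$. On $\Omega$, define
\[
\omega_i=\Gamma_i+\eta H,\qquad F_i(x)=G_i(x)-\varepsilon|x|+\eta H(x).
\]
The entropy term makes each $\omega_i$ a Legendre function, and $\Omega$ is bounded. So Assumption \ref{A} holds. The kernels do not depend on the words and targets, and evaluating $(F,JF)$ is equivalent to evaluating $(G,JG)$.

Let $x^0$ minimize $\bar\omega=\sum_i\omega_i$ on $\{x\in\Omega:|x|=\gamma\}$. Then $x^0\in\intO$ and $\nabla\bar\omega(x^0)=(a,\dots,a)$ for some $a\in\R$. Proposition \ref{node}(i) and Lemma \ref{small} give
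\[
0\ge\sum_i\Gamma_i(x)\ge-\frac{q(1+8A)}\mu|x|\ge-\frac{m^2}\mu|x|.
\]
By Euler's identity, $a\gamma=\sum_i\Gamma_i(x^0)+m\eta\langle\nabla H(x^0),x^0\rangle$. The inner product lies in $[-\gamma\ln(\#Z/\gamma),0]$, so $-m^2/\mu-1\le a\le0$. Since $\bar\omega\le0$, it follows that
\[
\sum_iD_i(y,x^0)=\bar\omega(y)-\bar\omega(x^0)-a(|y|-\gamma)\le R_0:=\frac{3m^2}\mu,\quad\forall y\in\Omega.
\]
Also $u_0(x^0)\le F_m(x^0)-\min_\Omega F_m\le3$. So the data form a $(\mu,R_0)$-instance.

Choose the words and targets by Lemma \ref{adv}, and apply Lemma \ref{gap}. We have $F_i(x^0)\le m\gamma=\varepsilon^2/16$ for all $i$. If $|\bar x|\ge\varepsilon/4$, then
\[
\Phi(\bar x)\ge\varepsilon|\bar x|-\gamma-\varepsilon^2/16\ge\varepsilon^2/8.
\]
If $|\bar x|<\varepsilon/4$, then $F_i(\bar x)\ge-\varepsilon/2-\gamma$ and $F_i(u)\le-\varepsilon$ for all $i$, so $u_0(\bar x)\ge\varepsilon/2-\gamma\ge\varepsilon^2/8$. In both cases,
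\[
\frac{\E(\bar x)}{R_0}\ge\frac{c_1^2\mu}{384\,q^2m^2}e^{-4q/\tau}\ge\frac{c_1^2e^{-12}\mu}{384\,m^4}\exp\Big(-\frac{32\mu k}{c_2\tau}\Big).
\]
The theorem follows by substituting $\tau$ and multiplying all objectives and kernels by $R/R_0$.
\end{proof}

\begin{cor}\label{cor}
Let $k(m,\mu,\epsilon)$ be the least $k$ such that some $k$-query method achieves $\E(\bar x)\le\epsilon R$ on all $(\mu,R)$-instances with $m$ objectives. There is an absolute constant $c'>0$ such that, for all sufficiently large $m$, all $\mu\le\frac12$ and all $\epsilon$ with $e^{-\sqrt m}\le\epsilon\le(\mu/m)^{10}$,
\[
\frac{c'}\mu\sqrt{\frac m{\ln m}}\,\ln\frac1\epsilon\ \le\ k(m,\mu,\epsilon)\ \le\ \Big\lceil\frac{3\sqrt m}\mu\ln\frac6\epsilon\Big\rceil.
\]
\end{cor}
\begin{proof}
The upper bound is Theorem \ref{upper}. For $m\ge1/c$, we have $c\mu m^{-4}\ge\sqrt\epsilon$. By Theorem \ref{lower}, a successful method then has either $k>cm/\mu$ or $C\mu k\sqrt{\ln m/m}\ge\frac12\ln\frac1\epsilon$. Both cases give the lower bound, because $\ln\frac1\epsilon\le\sqrt m$.
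\end{proof}

\section{Conclusions}
Linear convergence for VOPs does not require a common kernel. It is enough that each objective is well conditioned relative to its own. The number of objectives then enters the complexity through a factor $\sqrt m$, which is absent for a common kernel and for quadratic kernels, and which is necessary up to $\sqrt{\ln m}$ in general.

The upper bound holds for every $k$. The lower bound covers deterministic methods and $k\le cm/\mu$, and it uses specially constructed kernels in very high dimension. We have not determined whether randomization helps, whether a faster rate is possible after $m/\mu$ queries, or what replaces $m$ for a non-polyhedral cone.

\end{document}
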